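# An adaptive feedback algorithm to price lossless networks without money pumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mechanisms that compute local prices from frequency measurements in a lossless network of second-order systems, and ask whether fluctuating injections can draw an unbounded amount of money from them. Every smooth finite-dimensional mechanism that exponentially stabilizes balanced equilibria with a common price has this defect, for all but at most one distribution of a given total damping. We then construct an adaptive mechanism that needs only coarse bounds on inertia and damping, and shares measurements with a common delay. Along all solutions with bounded angle differences, its deficit and the profits from arbitrage are bounded uniformly in time. For affine demand and convex costs, the Cournot-Nash quantities form an open-loop Nash equilibrium for average profits within this class of solutions. With strongly convex coupling and a further gain condition, the closed loop converges globally for all monotone, locally Lipschitz supply and demand curves having a unique clearing price.

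## I. Introduction

A recurring proposal for power networks is to let the controller that balances supply and demand also set the price [2], [3]. Such a controller is usually judged by its steady state and its stability. If its output is to be used for payments, however, transients matter too. A participant who varies its injection moves the frequency, hence the price, and may do so on purpose. For static nodal prices it is classical that the operator does not lose money [9]. We ask for the dynamic counterpart of this property.

Existing mechanisms are of two kinds. The first runs a primal-dual algorithm alongside the network [4], [5]. It accommodates convex costs and constraints, but uses the demand or other power measurements. The second uses the frequency alone. It includes the distributed averaging mechanism of De Persis and Monshizadeh [1], which steers a network to a Cournot-Nash equilibrium for linear-quadratic costs, and gather-and-broadcast control [6]. The imbalance can also be reconstructed from the frequency when inertia and damping are known [7]. Liu and Dvorkin [8] derive a frequency-based price in this way for a single bus, and leave networks and budget balance for future work.

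This paper concerns the second kind, and makes two contributions.

The first is an obstruction. Consider any smooth finite-dimensional mechanism, centralized or not, that exponentially stabilizes balanced equilibria with a common price. For all but at most one distribution of a given total damping, some small periodic load makes it lose money in every cycle (Theorem 1). Under the mechanism of [1], a single storage unit can earn a profit in every cycle, whatever the gains (Proposition 1).

The second, and the main one, is a way around the obstruction. When injections are arbitrary, the damping cannot be identified, since every frequency record is consistent with every damping matrix. Nevertheless, one adaptive mechanism satisfies a dissipation inequality for all lossless networks within coarse bounds on inertia and damping, with a common delay in the shared data (Theorem 2). On solutions with bounded angle differences, this inequality bounds the operator's deficit and all arbitrage profits. With affine demand, it also makes the Cournot-Nash quantities an open-loop equilibrium of the dynamic game. With strongly convex coupling and a further gain condition, it yields global convergence for monotone supply and demand curves, capacity limits included (Theorem 3). The mechanism itself uses no cost or demand data.

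We draw on several known ideas. The exclusion of profitable round trips is studied in finance in [10], [11], and its link with the symmetry of cross-impact in [12]. Our inequality is a variant of equilibrium-independent passivity [13]. The adaptation uses exponential weights [15], which also underlie Hanson's market maker [16]. Choosing the output so that a potential cannot increase is the idea of defensive forecasting [17], and varying learning rates in continuous time are treated in [18]. Unlike [14], we use no taxes or side payments. We are not aware of an earlier version of the obstruction or of the mechanism.

Section II presents the model. Section III proves the obstruction, and Section IV contains the design and analysis of the adaptive mechanism. Section V discusses two examples and Section VI concludes.

## II. Networks and markets

### A. Network dynamics

As in [1], we consider a connected undirected graph with $n\ge2$ nodes and the dynamics
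$$
\dot x=y,\qquad M\dot y=-Dy-\nabla H(x)+u,\qquad H(x)=\sum_{\{i,j\}\in\mathcal E}H_{ij}(x_i-x_j). \tag{1}
$$
Here $M=\operatorname{diag}(m_i)$ and $D=\operatorname{diag}(d_i)$ are positive definite, and each $H_{ij}$ is of class $C^2$. Convexity is assumed only where stated, so sinusoidal power flows are included. We call $x$ the angles, $y$ the frequencies and $u$ the net injections. Inputs are measurable and locally bounded.

We write $m,d$ for the vectors with entries $m_i,d_i$, and $m_\Sigma,d_\Sigma$ for their sums. Since $\mathbf 1^\top\nabla H=0$,
$$
\mathbf 1^\top u=m^\top\dot y+d^\top y. \tag{2}
$$
Let $\operatorname{osc}x=\max_ix_i-\min_ix_i$, and let $\zeta_i=x_i-x_n$ for $i<n$. A solution on $[0,\infty)$ is *synchronized* if $\operatorname{osc}x(t)$ is bounded. Equilibria and periodic solutions are understood in the coordinates $\zeta$.

### B. Producers and consumers

A pricing mechanism is a causal map from $y$ to a vector $p$ of local prices. Producers and consumers respond to these prices, so that
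$$
u=s(p)+v,\qquad s(p)=\operatorname{col}(s_i(p_i)). \tag{3}
$$
The nondecreasing function $s_i$ is production minus demand at node $i$. The signal $v$ is a load fluctuation or the injection of a trader. A *clearing price* is a number $p^\star$ with $\sum_is_i(p^\star)=0$.

**Example 1 (Cournot competition).** Take the demand of [1],
$$
P_{di}(p_i)=Q_{di}^{-1}(b_{di}-p_i),\qquad Q_{di}>0,\qquad \alpha^*=\Big(\sum_iQ_{di}^{-1}\Big)^{-1}.
$$
Let each cost $C_i$ be proper, closed and convex, with the value $+\infty$ encoding capacity limits. Set $s_i=P_{gi}-P_{di}$, where
$$
P_{gi}(p_i)=\arg\max_q\big\{p_iq-C_i(q)-\tfrac12\alpha^*q^2\big\}. \tag{4}
$$
The function $P_{gi}$ is nondecreasing and Lipschitz, and there is exactly one clearing price $p^\star$. The quantities $P_{gi}^\star=P_{gi}(p^\star)$ satisfy $p^\star-\alpha^*P_{gi}^\star\in\partial C_i(P_{gi}^\star)$. These are the optimality conditions of the concave Cournot profits, so $P_g^\star$ is the Cournot-Nash equilibrium. For unconstrained linear-quadratic costs, (4) is the production rule of [1]. $\square$

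### C. Money pumps

Each injection is paid its local price. Up to time $t$, the operator therefore pays out $\int_0^tp^\top u$, and a trader receives $\int_0^tp^\top v$.

**Definition 1.** A *money pump* is a synchronized solution along which either

1. the deficit $\int_0^tp^\top u$ is unbounded above; or
2. the net energy $\int_0^t\mathbf 1^\top v$ is bounded, while the revenue $\int_0^tp^\top v$ is unbounded above.

The second case is arbitrage. It covers storage, as well as the shifting of a constant total load between nodes.

## III. Mechanisms with an exponentially stable equilibrium

In this section $H$ is of class $C^3$, $s$ is of class $C^2$, and the mechanism has the form
$$
\dot\chi=f(\chi,y),\qquad p=g(\chi,y), \tag{5}
$$
with $\chi$ finite-dimensional and $f,g$ of class $C^2$.

**Definition 2.** The mechanism (5) is *regular* for the damping $D_0$ if the closed loop (1), (3), (5) with $D=D_0$ has the following properties:

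1. For $v=0$ it has an equilibrium with Hurwitz Jacobian.
2. For every small constant $v$, the nearby equilibrium satisfies $y=0$ and $p=\nu(v)\mathbf 1$, with $\nu(v)$ a scalar.

Let $X=(\zeta,y,\chi)$. We denote this branch of equilibria by $\bar X(v)$, and the Jacobian along it by $A(v)$. The response to slow cycles is described next.

**Lemma 1.** *Let (5) be regular for $D_0$, and put $N=A^{-1}\,\partial\bar X/\partial v$. Let $c$ be a smooth $1$-periodic curve in a sufficiently small ball around the origin. For small $\varepsilon>0$, the input $v(t)=c(\varepsilon t)$ admits a solution of period $1/\varepsilon$ with*
$$
X=\bar X(c)+\varepsilon N(c)c'+O(\varepsilon^2),
$$
*uniformly in $t$.*

*Proof.* See the Appendix. $\blacksquare$

Along this solution there are continuous matrix functions $P_1,Y_1,U_1$ of $c$ such that
$$
\begin{aligned}
p&=\nu(c)\mathbf 1+\varepsilon P_1c'+O(\varepsilon^2),\\
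y&=\varepsilon Y_1c'+O(\varepsilon^2),\\
u&=\bar u(c)+\varepsilon U_1c'+O(\varepsilon^2),\qquad \mathbf 1^\top\bar u=0.
\end{aligned} \tag{6}
$$
The rows of $AN=\partial\bar X/\partial v$ that correspond to $\zeta$ give
$$
(Y_1\,\mathrm dv)_i-(Y_1\,\mathrm dv)_n=\mathrm d\bar\zeta_i,\qquad i<n. \tag{7}
$$

### A. A general obstruction

**Theorem 1.** *Let (5) be regular for some $D_0$, and fix $d_\Sigma>0$. Each of the following statements holds for all but at most one of the damping matrices $D$ with trace $d_\Sigma$.*

1. *There are periodic inputs $v$, of arbitrarily small amplitude and arbitrarily long period, for which the closed loop has a periodic solution with $\oint p^\top u\,\mathrm dt>0$.*
2. *For some affine, strictly increasing response in place of $s$, there is a periodic input $v$, with zero mean at every node, for which the closed loop has a periodic solution with $\oint p^\top v\,\mathrm dt>0$.*

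*Proof.* Take the periodic solution of Lemma 1. For any $D$, the same functions $X$ and $p$ solve the closed loop with damping $D$, provided that $v$ is replaced by $v+(D-D_0)y$. This changes the input by $O(\varepsilon)$, and the injection becomes $u^D=u+(D-D_0)y$. With $\langle\cdot\rangle$ the mean over a period, define
$$
W_1(D)=\lim_{\varepsilon\to0}\oint p^\top u^D\,\mathrm dt,\qquad
W_2(D)=\lim_{\varepsilon\to0}\oint(p-\langle p\rangle)^\top u^D\,\mathrm dt.
$$
Put $U_1^D=U_1+(D-D_0)Y_1$. The terms of order zero in the integrands vanish because $\mathbf 1^\top\bar u=0$. By (6), the limits exist and
$$
\begin{aligned}
W_1(D)&=\oint_c\big(\nu\mathbf 1^\top U_1^D+\bar u^\top P_1\big)\mathrm dv,\\
W_2(D)&=\oint_c\big((\nu-\langle\nu\rangle)\mathbf 1^\top U_1^D+(\bar u-\langle\bar u\rangle)^\top P_1\big)\mathrm dv.
\end{aligned}
$$
Both change sign when $c$ is traversed backwards. If $D\ne D'$ have the same trace, then (7) gives, for $k=1,2$,
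$$
W_k(D)-W_k(D')=\oint_c\nu\sum_{i<n}(d_i-d_i')\,\mathrm d\bar\zeta_i. \tag{8}
$$

At equilibrium $v=\nabla H(\bar x)-s(\nu\mathbf 1)$. The map $v\mapsto(\nu,\bar\zeta)$ between $n$-dimensional spaces thus has a smooth left inverse, and is a local diffeomorphism. Choose $i<n$ with $d_i\ne d_i'$, and let $c$ correspond to an arbitrarily small circle in the $(\nu,\bar\zeta_i)$-plane. Then (8) is nonzero. After a possible reversal of $c$, one of $W_k(D)$ and $W_k(D')$ is positive.

For $k=1$, this shows that the first statement cannot fail for both $D$ and $D'$.

For $k=2$, say $W_2(D)>0$, and fix a small $\varepsilon$. Take the response $\hat s(p)=\langle u^D\rangle+\delta(p-\langle p\rangle)$ and the input $v=u^D-\hat s(p)$. They produce the same periodic solution, and $\langle v\rangle=0$. Moreover,
$$
\oint p^\top v\,\mathrm dt=\oint(p-\langle p\rangle)^\top u^D\,\mathrm dt-\delta\oint|p-\langle p\rangle|^2\,\mathrm dt,
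$$
which is positive for small $\delta>0$. Hence the second statement cannot fail for both matrices either. $\blacksquare$

### B. Distributed averaging

In the mechanism of [1], $s$ is affine with a positive diagonal slope matrix $\Gamma$, written $K+Q_d^{-1}$ there, and
$$
T\dot p=-Lp-\Gamma y. \tag{9}
$$
The matrix $T=\operatorname{diag}(\tau_i)$ is positive definite, and $L$ is the Laplacian of a connected communication graph.

Consider an equilibrium at which every line stiffness $h_e=H_{ij}''(\bar x_i-\bar x_j)$, $e=\{i,j\}$, is positive. By [1, Theorem 3], the closed loop with (9) is asymptotically stable whenever the $H_{ij}$ are strictly convex and an equilibrium exists. Applied to the linearized network, this shows that the Jacobian is Hurwitz. Equilibria have $y=0$ and equal prices, so (9) is regular. Here arbitrage is possible in the given market itself.

**Proposition 1.** *At such an equilibrium the following hold.*

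1. *At any single node, a sinusoidal injection of sufficiently high frequency and sufficiently small amplitude earns a positive revenue per cycle.*
2. *Let $\Lambda=\Gamma-\Gamma\mathbf 1\mathbf 1^\top\Gamma/(\mathbf 1^\top\Gamma\mathbf 1)$, and let $L^+$ be the pseudoinverse of $L$. If $\Lambda L^+\nabla^2H(\bar x)$ is not symmetric, some cycle with $\mathbf 1^\top v\equiv0$ earns a revenue that tends to a positive limit as the period tends to infinity.*
3. *If the communication graph is not complete, this symmetry fails for all $(h_e)$ outside a proper linear subspace.*

*Proof.* The linearized transfer function from $v_i$ to $p_i$ satisfies
$$
G_i(\mathrm j\omega)=\frac{\Gamma_{ii}}{\tau_im_i\omega^2}+O(\omega^{-3}).
$$
For $v_i=a\sin\omega t$, the mean revenue along the periodic response is $\frac12a^2\operatorname{Re}G_i(\mathrm j\omega)+o(a^2)$. This proves the first statement.

On the plane $\mathbf 1^\top v=0$, the price $\nu$ is constant. The rows of $AN=\partial\bar X/\partial v$ that correspond to $p$ then give $(LP_1+\Gamma Y_1)\mathrm dv=0$. Hence $\mathbf 1^\top\Gamma Y_1\mathrm dv=0$, and (7) yields $\Gamma Y_1\mathrm dv=\Lambda\,\mathrm d\bar x$. Thus $P_1\mathrm dv=-L^+\Lambda\,\mathrm d\bar x$ up to a multiple of $\mathbf 1$. Since $v-\nabla H(\bar x)$ is constant on the plane, the revenue per cycle tends to
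$$
\oint v^\top P_1\,\mathrm dv=-\oint\big(\Lambda L^+\nabla H(\bar x)\big)^\top\mathrm d\bar x.
$$
The angle differences range over a full neighborhood, so Stokes' theorem gives the second statement.

Finally, $\nabla^2H(\bar x)=\sum_eh_er_er_e^\top$, where $r_e$ are the columns of the incidence matrix. The symmetry condition is therefore linear in $(h_e)$. Suppose that it holds identically. Then $\Lambda L^+r_e=\lambda_er_e$ for some scalars $\lambda_e$. Since $\Lambda\Gamma^{-1}r_e=r_e$ and $\ker\Lambda=\operatorname{im}\mathbf 1$, any two edges satisfy
$$
\lambda_e\,r_{e'}^\top\Gamma^{-1}r_e=r_{e'}^\top L^+r_e=\lambda_{e'}\,r_{e'}^\top\Gamma^{-1}r_e.
$$
For adjacent edges $r_{e'}^\top\Gamma^{-1}r_e\ne0$. By connectivity, all $\lambda_e$ equal one number $\lambda$. The $r_e$ span $\mathbf 1^\perp$, so $\Lambda=\lambda L$. No entry of $\Lambda$ vanishes, and the communication graph must be complete. $\blacksquare$

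When $\Gamma$ is a multiple of the identity, the symmetry condition says that the physical and communication Laplacians commute.

## IV. An adaptive pricing mechanism

By (2), the slow part of the accumulated imbalance is $d^\top\int y$. A price that integrates the frequencies with weights not proportional to $d$ misses some of this energy, and (8) measures the resulting loss. We therefore look for a single signal that is almost as good as the correct integrator for every $d$ at once.

### A. A common integrator

Let $\ell\ge0$ be a common communication delay and let $\rho_0>0$ be arbitrary. Define
$$
\xi(t)=\int_0^{\max(t-\ell,0)}y,\qquad
\rho(t)=\max\Big\{\rho_0,\ \max_{t'\le t}\operatorname{osc}\xi(t')\Big\}. \tag{10}
$$
The proposed mechanism is
$$
\begin{aligned}
\dot B_i&=z\,\dot\xi_i,\qquad B_i(0)=0,\\
z&=\sum_iw_i\xi_i,\qquad
w_i=\frac{\exp\big((z\xi_i-B_i)/\rho^2\big)}{\sum_j\exp\big((z\xi_j-B_j)/\rho^2\big)},\\
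p_i&=p_0-\kappa y_i-\gamma z,
\end{aligned} \tag{11}
$$
with gains $\kappa,\gamma>0$ and an arbitrary constant $p_0$. The second line is a scalar equation for $z$.

Up to a factor, $B_i$ records what the term $\gamma z$ would have collected if all the damping were at node $i$. The weights favor the nodes whose record is poor. The local term $-\kappa y_i$ is undelayed; a term of this kind also appears in [5], [8].

**Lemma 2.** *For every continuous $y$, equations (10) and (11) define a unique locally Lipschitz signal $z$. It satisfies $z(0)=0$, $|z-\xi_i|\le\rho$, and*
$$
\int_0^tz\,\dot\xi_i\ \ge\ \tfrac12\xi_i(t)^2-\rho(t)^2\ln n\qquad\text{for all } i \text{ and } t, \tag{12}
$$
$$
|\dot z|\le8\ln n\,|\dot\xi|_\infty\qquad\text{almost everywhere.} \tag{13}
$$

*Proof.* Consider the potential
$$
F(z;\xi,B,\rho)=\rho^2\ln\Big(\frac1n\sum_i e^{a_i}\Big)-\frac{z^2}2,\qquad a_i=\frac{z\xi_i-B_i}{\rho^2}.
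$$
Let $\sigma^2$ be the variance of the entries of $\xi$ under the weights $w$. Since $\operatorname{osc}\xi\le\rho$, we have $\sigma^2\le\rho^2/4$, and
$$
\partial_zF=w^\top\xi-z,\qquad \partial_z^2F=\sigma^2/\rho^2-1\le-\tfrac34 .
$$
The equation for $z$ therefore has exactly one solution, namely the maximizer of $F$. It depends smoothly on $(\xi,B,\rho)$ and lies between the extreme entries of $\xi$. As $\xi$ and $\rho$ are locally Lipschitz, the equation for $B$ has a unique global solution, and $z$ is locally Lipschitz.

Now differentiate $F$ along this solution. The contribution of $\dot z$ vanishes because $\partial_zF=0$. Those of $\dot\xi$ and $\dot B$ add up to $\sum_iw_i(z\dot\xi_i-\dot B_i)=0$. Hence
$$
\dot F=2\rho\dot\rho\Big(-\sum_iw_i\ln w_i-\ln n\Big)\le0 .
$$
Initially $z=0$ and $F=0$. Since $z$ is the maximizer, it follows that $F(z';\xi,B,\rho)\le0$ for every $z'\in\mathbb R$ at all times. Take $z'=\xi_i$ and keep only the $i$th term of the sum. This gives $\xi_i^2/2-B_i-\rho^2\ln n\le0$, which is (12).

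For (13), note that $\dot a_i=\dot z\xi_i/\rho^2-2a_i\dot\rho/\rho$, and that $a_i-\ln w_i$ does not depend on $i$. Differentiating $z=w^\top\xi$, we find
$$
\Big(1-\frac{\sigma^2}{\rho^2}\Big)\dot z=w^\top\dot\xi-\frac{2\dot\rho}{\rho}\sum_iw_i(\xi_i-z)\ln w_i. \tag{14}
$$
The sum is at most $\rho\ln n$ in absolute value, and $0\le\dot\rho\le2|\dot\xi|_\infty$. Therefore
$$
|\dot z|\le\tfrac43(1+4\ln n)|\dot\xi|_\infty\le8\ln n\,|\dot\xi|_\infty,
$$
where we used $\ln n\ge\frac12$. $\blacksquare$

Since $\frac12\xi_i^2=\int\xi_i\dot\xi_i$, inequality (12) compares $z$ with each of the $n$ individual integrators. The order of the shortfall cannot be improved.

**Proposition 2.** *For every causal rule that assigns a locally integrable $z$ to $\xi$, and every $\rho>0$, there is a path with $\xi(0)=0$ and $\operatorname{osc}\xi\le\rho$ such that, for some $i$ and $t$,*
$$
\int_0^tz\,\dot\xi_i\le\tfrac12\xi_i(t)^2-\tfrac18\rho^2\lfloor\log_2n\rfloor .
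$$

*Proof.* See the Appendix. $\blacksquare$

### B. Absence of money pumps

The only information needed about the network is a bound that ensures the following condition.

**Assumption 1.** With $\Theta=(m_\Sigma+\ell d_\Sigma)/\min_id_i$, the gains satisfy $\kappa\ge32\gamma\Theta\ln n$.

We can now state the main result.

**Theorem 2.** *Let Assumption 1 hold, and consider (1), (10), (11) with an arbitrary input $u$ and an arbitrary initial state $(x_0,y_0)$. For every $\bar p\in\mathbb R$, every $\bar u\in\mathbb R^n$ with $\mathbf 1^\top\bar u=0$, and every $t\ge0$,*
$$
\int_0^t(p-\bar p\mathbf 1)^\top(u-\bar u)+V(t)\ \le\ c_0+2\gamma d_\Sigma\,\rho(t)^2\ln n. \tag{15}
$$
*Here $\bar z=(p_0-\bar p)/\gamma$ and*
$$
\begin{aligned}
V(t)&=\kappa\Big(\tfrac14y^\top My+H(x)-\bar u^\top x+\tfrac12\int_0^ty^\top Dy\Big)+\tfrac18\gamma d_\Sigma(z-\bar z)^2,\\
c_0&=\kappa\Big(\tfrac12y_0^\top My_0+H(x_0)-\bar u^\top x_0\Big)+\tfrac12\gamma d_\Sigma\bar z^2-\gamma\bar z\,m^\top y_0 .
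\end{aligned}
$$

*Proof.* Write $J=\int_0^ty^\top Dy$. Since $p-\bar p\mathbf 1=-\kappa y-\gamma(z-\bar z)\mathbf 1$, the energy balance of (1) gives
$$
-\int_0^t(p-\bar p\mathbf 1)^\top(u-\bar u)
=\kappa\Big[\tfrac12y^\top My+H(x)-\bar u^\top x\Big]_0^t+\kappa J+\gamma\int_0^t(z-\bar z)\mathbf 1^\top u. \tag{16}
$$
Introduce
$$
r(t)=m^\top y(t)+d^\top\int_{\max(t-\ell,0)}^ty .
$$
By (2), $\mathbf 1^\top u=d^\top\dot\xi+\dot r$. Integration by parts yields
$$
\int_0^t(z-\bar z)\mathbf 1^\top u
=d^\top(B-\bar z\xi)+(z-\bar z)r+\bar z\,m^\top y_0-\int_0^t\dot z\,r. \tag{17}
$$
We bound the three nonconstant terms on the right.

First, (12) and the inequality $(\xi_i-\bar z)^2\ge\frac12(z-\bar z)^2-\rho^2$ give
$$
\begin{aligned}
d^\top(B-\bar z\xi)&\ge\sum_id_i\Big(\tfrac12(\xi_i-\bar z)^2-\tfrac12\bar z^2-\rho^2\ln n\Big)\\
&\ge d_\Sigma\Big(\tfrac14(z-\bar z)^2-\tfrac12\bar z^2-2\rho^2\ln n\Big).
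\end{aligned} \tag{18}
$$

Second, the Cauchy-Schwarz inequality gives $r^2\le2m_\Sigma\,y^\top My+2\ell d_\Sigma J$. Both $m_\Sigma/d_\Sigma$ and $\ell$ are at most $\Theta$. Hence
$$
\begin{aligned}
(z-\bar z)r&\ge-\tfrac18d_\Sigma(z-\bar z)^2-2r^2/d_\Sigma\\
&\ge-\tfrac18d_\Sigma(z-\bar z)^2-4\Theta\big(y^\top My+J\big).
\end{aligned} \tag{19}
$$

Third, let $\|\cdot\|$ be the $L^2[0,t]$ norm, with the maximum norm used for vectors. Then $\|\dot\xi\|\le\|y\|$ and $\|y\|^2\le J/\min_id_i$. Young's convolution inequality gives $\|r\|\le(m_\Sigma+\ell d_\Sigma)\|y\|$. By (13),
$$
\Big|\int_0^t\dot z\,r\Big|\le8\Theta J\ln n. \tag{20}
$$

Under Assumption 1, both $4\gamma\Theta$ and $8\gamma\Theta\ln n$ are at most $\kappa/4$. Substituting (17)–(20) into (16) proves (15). $\blacksquare$

Along a synchronized solution $\rho$ is bounded. So is $H(x)-\bar u^\top x$, which is a continuous function of $\zeta$. Consequently,
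$$
\sup_{t\ge0}\int_0^t(p-\bar p\mathbf 1)^\top(u-\bar u)<\infty. \tag{21}
$$
The bound depends on the input only through the largest angle difference reached.

**Corollary 1.** *Under Assumption 1, the mechanism (10), (11) admits no money pump, for any nondecreasing response $s$ that has a clearing price.*

*Proof.* The deficit is bounded by (21) with $\bar p=0$ and $\bar u=0$. For arbitrage, take $\bar p=p^\star$ and $\bar u=s(p^\star\mathbf 1)$. Monotonicity of $s$ gives
$$
p^\top v\le(p-\bar p\mathbf 1)^\top(u-\bar u)+p^\star\mathbf 1^\top v,
$$
and (21) applies again. $\blacksquare$

The freedom to choose $(\bar p,\bar u)$ also controls producers with market power. Let $e_i$ denote the $i$th unit vector.

**Corollary 2.** *Let Assumption 1 hold. Suppose that producer $i$ has a proper, closed, convex cost $C_i$ and chooses a signal $q(t)$, while all other injections are affine in the local prices:*
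$$
u=qe_i+\Delta p-b,\qquad \Delta\ge0\ \text{diagonal},\quad\Delta\ne0 .
$$
*Put $\alpha=1/(\mathbf 1^\top\Delta\mathbf 1)$, and let $\Pi^\star$ be the maximum of the static profit $\alpha(\mathbf 1^\top b-q)q-C_i(q)$. Along every synchronized solution,*
$$
\sup_{t\ge0}\int_0^t\big(p_iq-C_i(q)-\Pi^\star\big)<\infty .
$$
*In particular, in Example 1, if the other producers hold their Cournot-Nash quantities, no such deviation earns more than the Cournot-Nash profit on average.*

*Proof.* Let $q^\star$ be the static maximizer, and set $p^\star=\alpha(\mathbf 1^\top b-q^\star)$ and $\mu=\alpha q^\star$. Then $\bar p:=p^\star-\mu$ belongs to $\partial C_i(q^\star)$. By convexity,
$$
p_iq-C_i(q)-\Pi^\star\le(p_i-\bar p)q-\mu q^\star .
$$
Choose $\bar u=(p^\star+\mu)\Delta\mathbf 1-b$, whose entries sum to zero. With $\tilde p=p-p^\star\mathbf 1$, we have $p-\bar p\mathbf 1=\tilde p+\mu\mathbf 1$ and $u-\bar u=qe_i+\Delta(\tilde p-\mu\mathbf 1)$. Therefore
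$$
(p-\bar p\mathbf 1)^\top(u-\bar u)=(p_i-\bar p)q-\mu q^\star+\tilde p^\top\Delta\tilde p .
$$
The last term is nonnegative, and (21) completes the proof. $\blacksquare$

**Remark 1.** A producer that does not deviate earns the Cournot-Nash profit when the network starts at the corresponding equilibrium with $p_0=p^\star$. Under Theorem 3 below, it does so on average from every initial state. The constant quantities $P_g^\star$ are then an open-loop Nash equilibrium. If the rivals instead react to prices, a producer faces their supply curves, as in [19], and its best quantity need not be the Cournot one. For affine reactions, Corollary 2 still shows that nothing is gained on average by varying that quantity in time.

### C. Convergence

**Assumption 2.** There is $h>0$ such that $\kappa\ge32\gamma(d_\Sigma/h)\ln n$ and, for all $x,x'$,
$$
H(x')-H(x)-\nabla H(x)^\top(x'-x)\ge\tfrac h2\operatorname{osc}(x'-x)^2 .
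$$

The last inequality holds with $h=h_0/(n-1)$ if all $H_{ij}''\ge h_0>0$.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Let the $s_i$ be nondecreasing and locally Lipschitz, with a unique clearing price $p^\star$, and let $v=0$. From every $(x_0,y_0)$, the solution of (1), (3), (10), (11) exists for all $t\ge0$, and*
$$
y\to0,\qquad p\to p^\star\mathbf 1,\qquad \zeta\to\bar\zeta,
$$
*where $\bar\zeta$ is determined by $\nabla H(\bar x)=s(p^\star\mathbf 1)$. In Example 1, production respects its limits at all times, and production, demand and prices converge to their Cournot-Nash values.*

*Proof.* The right-hand side of the closed loop is locally Lipschitz in the history of the state, so there is a unique maximal solution. Apply Theorem 2 with $\bar p=p^\star$ and $\bar u=s(p^\star\mathbf 1)$. The integrand in (15) is nonnegative by monotonicity.

By Assumption 2, the function $H(x)-\bar u^\top x$ has a minimizer $\bar x$, unique up to multiples of $\mathbf 1$. It exceeds its minimum by at least $\frac h2\operatorname{osc}(x-\bar x)^2$. Put
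$$
S(t)=\max_{t'\le t}\operatorname{osc}\big(x(t')-\bar x\big).
$$
Since $\xi(t)=x(\max(t-\ell,0))-x_0$, we have $\rho^2\le\rho_0^2+4S^2$. Also $8\gamma d_\Sigma\ln n\le\kappa h/4$. Thus (15) gives, for some constant $c_1$ and all $t'\le t$,
$$
\tfrac12\kappa h\operatorname{osc}\big(x(t')-\bar x\big)^2\le c_1+\tfrac14\kappa hS(t)^2 .
$$
Maximizing over $t'$ shows that $S$, and hence $\rho$, is bounded.

Inequality (15) now bounds $y$, $z$, $\int y^\top Dy$ and the integral on its left. In particular, no state escapes in finite time. By (1) and (13), $\dot y$ and $\dot p$ are bounded. Barbalat's lemma yields
$$
y\to0,\qquad (p-p^\star\mathbf 1)^\top\big(s(p)-\bar u\big)\to0 .
$$
Every limit point of $p$ therefore has the form $\pi\mathbf 1$, with $(\pi-p^\star)\sum_is_i(\pi)=0$. Uniqueness of the clearing price gives $\pi=p^\star$.

Finally, $\dot y$ is uniformly continuous and $y\to0$, so $\dot y\to0$. Hence $\nabla H(x)\to\bar u$, and Assumption 2 gives $\operatorname{osc}(x-\bar x)\to0$. The claim about Example 1 follows because (4) is continuous and takes values in the domain of $C_i$. $\blacksquare$

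**Remark 2.** The integral action does not fade. While $\operatorname{osc}\xi<\rho_0$, equation (14) shows that $\dot z$ equals $w^\top\dot\xi$ times a factor in $[1,4/3]$. In this range, and for $\ell=0$, the mechanism is a smooth system of the form (5). It escapes Theorem 1 because its equilibria are not isolated: the weights remember past cycles.

**Remark 3.** The signal $z$ can be computed centrally and broadcast. Alternatively, the nodes can relay time-stamped measurements over any connected communication graph, with $\ell$ a bound on the latency, and each can compute the same $z$. This requires more communication than (9).

## V. Case study

Consider first two nodes, with $\ell=0$ and the weights in (11) frozen at $\frac12$. This is an ordinary proportional-integral price. By (1), injections can be chosen so that
$$
z=a\sin\omega t,\qquad \xi_1-\xi_2=b(1-\cos\omega t).
$$
Since $d^\top\xi=d_\Sigma z+\frac12(d_1-d_2)(\xi_1-\xi_2)$, the deficit per cycle is
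$$
\oint p^\top u\,\mathrm dt=\tfrac\pi2\gamma ab\,(d_2-d_1)+O(\omega).
$$
For $d_1\ne d_2$, a suitable sign of $ab$ makes this positive for all slow cycles, however large $\kappa$ is.

Now let the weights adapt, for any $n$, with $\ell=0$ and $\operatorname{osc}\xi<\rho_0$. Then
$$
\frac{\mathrm d}{\mathrm dt}\ln w_i=\frac{(\xi_i-z)\dot z}{\rho_0^2}.
$$
Integrating by parts in (16), we find that the deficit equals
$$
\gamma\rho_0^2\sum_id_i\ln(nw_i)-\int_0^t\big(\kappa y^\top Dy-\gamma\dot z\,m^\top y\big), \tag{22}
$$
up to terms that depend only on the initial and present values of $(x,y,z)$. The integrand is nonnegative under Assumption 1. The first term is largest at $w=d/d_\Sigma$. Thus a cycle can extract money only by moving the weights towards the true damping distribution, in the sense of relative entropy, although the mechanism observes neither the injections nor its own budget.

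The four-area network of [1] has $m_\Sigma=17.91$ and $d=(1.60,\,1.22,\,1.38,\,1.42)$. Its communication graph is not complete, so Proposition 1 gives arbitrage by storage under (9), and by load shifting for generic line stiffnesses. For the adaptive mechanism with $\ell=0$, Assumption 1 holds when $\kappa/\gamma\ge652$; the constant in that assumption has not been optimized. The first term of (22) then never exceeds about $0.026\,\gamma\rho_0^2$, however many cycles are run.

## VI. Conclusions

In lossless networks, smooth frequency-based mechanisms that exponentially stabilize a common price admit money pumps for all but exceptional damping distributions. Adapting the weights of the integrator removes them, using only coarse network bounds. One dissipation inequality bounds the deficit, the profits from arbitrage and, against affine responses, the gains from dynamic market power. With strongly convex coupling and a further gain condition, it also gives global convergence.

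The analysis assumes exact frequency measurements and an undelayed local term. Theorem 3 asserts convergence, not Lyapunov stability, and Cournot producers still need the demand slope $\alpha^*$, as in [1]. Line losses, congestion and measurement noise remain open.

## Appendix

*Proof of Lemma 1.* Write the closed loop as $\dot X=\Phi(X)+Gv$, with $\Phi$ of class $C^2$ and $G$ constant. The implicit function theorem gives a $C^2$ branch $\bar X(v)$, so $N$ is of class $C^1$.

Since $A(0)$ is Hurwitz, there are a quadratic norm and a closed ball around $\bar X(0)$ in which solutions with a common input approach one another at a fixed exponential rate. For sufficiently small inputs this ball is forward invariant and contains $\bar X(v)$ in its interior. The period map is then a contraction of the ball, and its fixed point gives a periodic solution.

The periodic function $\hat X=\bar X(c)+\varepsilon N(c)c'$ satisfies
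$$
\dot{\hat X}=\varepsilon\frac{\partial\bar X}{\partial v}c'+O(\varepsilon^2),\qquad
\Phi(\hat X)+Gc=\varepsilon ANc'+O(\varepsilon^2).
$$
It thus solves the equation up to a defect $O(\varepsilon^2)$. The contraction rate does not depend on $\varepsilon$, so $\limsup_{t\to\infty}|X-\hat X|=O(\varepsilon^2)$. By periodicity the same bound holds for all $t$. $\blacksquare$

*Proof of Proposition 2.* Put
$$
R_i(t)=\int_0^t(\xi_i-z)\dot\xi_i=\tfrac12\xi_i(t)^2-\int_0^tz\dot\xi_i .
$$
Start with a set of $2^{\lfloor\log_2n\rfloor}$ indices. At the beginning of each round, all coordinates of $\xi$ have a common value $c$.

Split the set into equal halves. Move the coordinates of one half along $c+\theta(t)$ and those of the other along $c-\theta(t)$, where $\theta$ increases from $0$ to $\rho/2$. Keep the remaining coordinates fixed. In the two halves, the increments of $R_i$ are
$$
\frac{\rho^2}8\pm\int(c-z)\dot\theta .
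$$
One of these is at least $\rho^2/8$. Retain that half, hold its coordinates fixed, and move all the others to their value along straight lines. This leaves the retained $R_i$ unchanged and preserves $\operatorname{osc}\xi\le\rho$. After $\lfloor\log_2n\rfloor$ rounds, the remaining index satisfies the claim. $\blacksquare$
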